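# Sharpening Wald's sample size bound for power-one tests by measuring the unavoidable overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A level-$\alpha$ test of power one needs at least $\log(1/\alpha)/K$ observations on average, where $K$ is the optimal e-power. Standard tests need more, because they overshoot the threshold $1/\alpha$. We determine how much of this excess is unavoidable. The null says that all conditional distributions of the data lie in an arbitrary Borel class, the alternative is a known i.i.d. law with $0<K<\infty$, and tests may randomize. With no further assumptions, one integral gives the optimal excess up to absolute constants, both in the worst case over $\alpha$ and on average as $\alpha\to0$. Its main ingredient is the e-power lost by capping an e-variable. Under a moment condition we obtain a version for every fixed $\alpha\le 1/2$. For a fixed level and weak signals, with $n_0$ denoting Wald's bound, the optimal number of extra observations can be bounded, logarithmic or polynomial in $n_0$. For a conditionally sub-Gaussian null against a Gaussian alternative it is $(2\log2-1+o(1))\log n_0$, whereas the usual test needs of order $\sqrt{n_0}$.

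## 1 Introduction

Consider first i.i.d. observations and the problem $H_0:X_i\sim\mathcal N(0,1)$ vs. $H_1:X_i\sim\mathcal N(\delta,1)$. By Wald's inequality [20], a level-$\alpha$ test of power one needs on average at least $n_0=2\log(1/\alpha)/\delta^2$ observations under $H_1$. The sequential probability ratio test (SPRT) with threshold $1/\alpha$ would attain this bound if the likelihood ratio hit the threshold exactly. Because of overshoot it needs about $1.17/\delta$ further observations when $\delta$ is small [19], which is of order $\sqrt{n_0}$.

Fischer and Ramdas [9] reduce this waste by *boosting*: they cap each factor of the test martingale so that it cannot overshoot, and scale it up until its null expectation is one again. They do not establish optimality. Their calculation also uses the null distribution, and they point out that it does not carry over from Gaussian to sub-Gaussian data. This raises the question of how much overshoot can be avoided, by any method, for a general null.

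**The general testing problem.** Let $\mathcal X$ be a Polish space, $\mathcal P$ a nonempty Borel set of distributions on $\mathcal X$, and $Q$ another distribution. We test
$$H_0:\ \text{the law of }X_t\text{ given }X_1,\dots,X_{t-1}\text{ lies in }\mathcal P\text{ for all }t\qquad\text{vs.}\qquad H_1:\ X_t\overset{\text{i.i.d.}}{\sim}Q.$$
This is the null under which betting tests are valid. For $\mathcal P=\{P_0\}$ it is Wald's simple null. Without a subscript, $\mathbb P$ and $\mathbb E$ refer to $H_1$.

A test rejects at the time $\tau=\inf\{t\ge0:U_t<q_t(X_1,\dots,X_t)\}$. Here the $q_t$ are Borel functions with values in $[0,1]$, and the $U_t$ are i.i.d. uniform and independent of the data. The test has level $\alpha$ if $\mathbb P_0(\tau<\infty)\le\alpha$ for every $\mathbb P_0$ in $H_0$. Let $n^*(\alpha)$ be the infimum of $\mathbb E\tau$ over all such tests.

**Wald's bound and the conservative test.** An *e-variable* is a measurable $L\ge0$ with $\mathbb E_PL\le1$ for all $P\in\mathcal P$, and its *e-power* is $\mathbb E\log L$. Larsson, Ramdas and Ruf [14], extending [10], proved that there is always a $Q$-a.s. positive e-variable $L^*$, the *numeraire*, such that
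$$\mathbb E[L/L^*]\le1\quad\text{for every e-variable }L.\tag{1}$$
It maximizes the e-power. We write
$$Z=\log L^*(X),\qquad K=\mathbb EZ,\qquad S_t=\sum_{i=1}^t\log L^*(X_i),\qquad a=\log(1/\alpha),$$
and **assume throughout that $0<K<\infty$**. Wald's bound becomes $n^*(\alpha)\ge n_0:=a/K$, and the *conservative test* rejects as soon as $S_t\ge a$. We study the excess
$$D(\alpha)=K\,n^*(\alpha)-\log(1/\alpha).$$
Thus $D(\alpha)/K$ is the number of observations beyond Wald's bound that no test can save.

**Outline and contributions.** Section 2 extends boosting to arbitrary nulls and combines it with a coin toss near the threshold. Section 3 contains our main result, a formula for the excess that is sharp up to absolute constants. Its lower bound covers all tests. Section 4 evaluates the excess in the examples of Table 1, with the exact constant in the sub-Gaussian case. Section 5 discusses the scope of the results. The proofs are collected in the supplementary material.

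| Null class $\mathcal P$ | Alternative | $n^*(\alpha)-n_0$ |
|---|---|---|
| $\{\mathcal N(0,1)\}$ | $\mathcal N(\delta,1)$ | $O(1)$ |
| 1-sub-Gaussian | $\mathcal N(\delta,1)$ | $(2\log2-1+o(1))\log n_0$ |
| nonnegative, mean $\le1$ | $(1+\delta)Y$, bounded $Y$ | $O(1)$ |
| nonnegative, mean $\le1$ | $(1+\delta)Y$, exponential tail | $\Theta(\log^2n_0)$ |
| nonnegative, mean $\le1$ | $(1+\delta)Y$, tail $y^{-p}$, $p>4$ | $\Theta(n_0^{1/(p-1)})$ |

*Table 1: Unavoidable extra observations for fixed $\alpha\le1/2$ as $\delta\downarrow0$. Here $Y\geq 0$ is nonconstant with mean one. In the first two rows the conservative test needs $\Theta(\sqrt{n_0})$ extra observations.*

**Comparison to existing results on the expected sample size.** For simple hypotheses, the optimal test is an SPRT with exact thresholds [21], and renewal theory describes its overshoot [15, 19]. For general composite i.i.d. nulls, the optimal sample size is known to first order as $\alpha\to0$ [1, 7]; see also [22], and [16] for the cost of an unknown alternative. De la Peña et al. [6] give an identity for the slack in Ville's inequality and use it to lower the threshold of a given martingale. Clerico et al. [5] optimize bets for rewards that depend on the rejection time.

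In gambling terms, our question is Breiman's problem of reaching a goal quickly [4], with fair side bets allowed. For finite games, Breiman showed that log-optimal betting is optimal up to a game-dependent additive constant. It is exactly optimal if overshoot is refunded [2] or cannot occur [12], and Breiman's conjecture on the optimal endgame is false [11]. To our knowledge, matching bounds on the optimal excess for a general null have not been available.

## 2 Boosting against an arbitrary null

It is convenient to describe a test supermartingale $(M_t)$ by its *distance* $y_t=\log(1/(\alpha M_t))$ from the threshold. A factor $L$ changes the distance from $y$ to $y-\log L$, so it avoids overshoot if $L\le e^y$.

### 2.1 Capping e-variables

For $x\ge0$, define the *capping loss*
$$\ell(x)=K-\max\{\mathbb E\log L:\ L\text{ is an e-variable and }L\le e^x\}.\tag{2}$$
The maximum is attained (Lemma S.1), and we call a maximizer $L^{(x)}$ the *boosted factor* with cap $x$. The function $\ell$ is nonincreasing with values in $[0,K]$. Plain truncation of $L^*$ shows that $\ell(x)\le\mathbb E(Z-x)^+$.

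For a simple null, $L^{(x)}$ is the truncated multiple of the likelihood ratio used in [9]. This is due to Koning [13], and Saha and Ramdas [18] treat nulls with a least favorable pair. We do not need an explicit form of $L^{(x)}$.

### 2.2 Finishing with a fair coin

Very close to the threshold, boosted factors may make almost no progress. There we randomize, in the spirit of the randomized Ville inequality [17]. For $0\le y<z$, the *fair coin from $y$ to $z$* rejects, setting the distance to $0$, with probability
$$p=\frac{e^{z-y}-1}{e^z-1}.$$
Otherwise it sets the distance to $z$. It uses no observation and preserves the mean of $e^{-y}$. The expected increase in distance is
$$(1-p)z-y\le e^{z-y}-1-pz=p\,(e^z-1-z).\tag{3}$$
The probabilities $p$ of all coins tossed by a test have expected sum at most one. Hence all coins together cost at most $e^z-1-z\approx z^2/2$.

> **Algorithm 1** (Boosting with a fair coin)
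>
> **Input:** level $\alpha$ and scale $k>0$. Set $y=\log(1/\alpha)$ and repeat:
>
> 1. If $y\le4k$, toss the fair coin from $y$ to $8k$, and stop if it rejects.
> 2. Set $x=k\lfloor y/k\rfloor$, observe the next $X$, and replace $y$ by $y-\log L^{(x)}(X)$.

If $y$ becomes infinite, the test never rejects. Under $H_0$, the process $e^{-y}/\alpha$ is a test supermartingale. By Ville's inequality, Algorithm 1 therefore has level $\alpha$ for every choice of $k$.

**Remark 1.** For a bounded e-variable $L\le e^z$, the coin alone is useful. Always bet $L$, and toss the coin to $z$ whenever $y<z$. By (3), $\mathbb E\tau\le(a+e^z-1-z)/\mathbb E\log L$ under every i.i.d. alternative with $\mathbb E\log L>0$.

## 3 Measuring the unavoidable overshoot

### 3.1 A formula for every null

Let $h(x)=\mathbb P(\inf_{t\ge0}S_t\ge-x)$ and $\psi(x)=x-1+e^{-x}$. Define
$$\Omega=\int_0^\infty\min\Big\{x,\ h(x)\frac{\ell(x)}K\Big\}\,dx\ \in(0,\infty].\tag{4}$$

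**Theorem 1.** *There are absolute constants $0<c<C<\infty$ such that, for all $\mathcal P$ and $Q$ with $0<K<\infty$,*
$$c\,\Omega\ \le\ \liminf_{N\to\infty}\frac1N\int_0^ND(e^{-a})\,da\ \le\ \sup_{\alpha\in(0,1)}D(\alpha)\ \le\ C\,\Omega.$$
*Moreover, $\Omega<\infty$ if and only if $\mathbb E(Z^+)^2<\infty$. In that case let $k_1>0$ solve $\psi(k_1)=200\,\Omega$. The upper bound is achieved by Algorithm 1 with scale $k_1$ if $k_1\le1$, and by the conservative test otherwise.*

Formula (4) can be read as follows. On its way to a remote threshold, the walk $S$ spends on average $h(x)\,dx/K$ steps at distance about $x$. Each of these steps loses $\ell(x)$. Skipping the same distances with a coin costs about $x\,dx$. At each distance one pays the cheaper of the two prices.

The main difficulty is to show that no other strategy does substantially better. We prove that every test is governed by a capped supermartingale, and that a small excess forces its logarithm to stay close to $S$. The test then cannot avoid the distances at which capping is costly.

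**Remark 2.** Without further assumptions, the lower bound cannot hold at every level. If $Z$ only takes the values $\pm z$ and $a$ is a multiple of $z$, there is no overshoot and $D(\alpha)=0$.

### 3.2 Handling a fixed level

Suppose now that, for some $r\in(0,1]$,
$$\mathbb E\big[Z^2\mathbf 1\{|Z|\le r\}\big]\ge K\qquad\text{and}\qquad\mathbb E(Z^+)^4\le r^2K.\tag{5}$$
Then both the averaging and the function $h$ can be removed.

**Theorem 2.** *Let $J=K^{-1}\int_0^\infty\min(x,1)\,\ell(x)\,dx$. There are absolute constants $0<c<C<\infty$ such that, under (5),*
$$cJ-Cr^2\ \le\ D(\alpha)\ \le\ C(J+r^2)\qquad\text{for every }\alpha\in(0,1/2].$$

In all examples of Table 1 one can take $r^2=O(K)$, so the terms $Cr^2$ amount to a bounded number of observations. Apart from them, the order of the excess is determined by the single-observation problem (2).

## 4 Applications

### 4.1 Simple nulls

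**Proposition 3.** *If $\mathcal P=\{P_0\}$ and (5) holds, then $J\le9r^2$.*

For the Gaussian problem of the introduction, (5) holds with $r=3\delta$ when $\delta$ is small. Theorems 1 and 2 then show that the boosted factors of Fischer and Ramdas, used in Algorithm 1, come within $O(1)$ observations of Wald's bound.

### 4.2 Sub-Gaussian nulls

Let $\mathcal P$ contain all $P$ with $\mathbb E_Pe^{\theta X}\le e^{\theta^2/2}$ for every $\theta\in\mathbb R$, and let $Q=\mathcal N(\delta,1)$. The numeraire is the Gaussian likelihood ratio. So $K=\delta^2/2$, Wald's bound and the conservative test are the same as for the Gaussian null.

Put $v=\sqrt{2\log(1/\delta)}$ and consider the following test, started at $y=a$. If $y<\delta v/2$, toss the fair coin to $\delta v/2$. Then use the factor
$$\min\{e^{\theta X-\theta^2/2},\,e^y\},\qquad\theta=\min\{\delta,\,y/v\},\tag{6}$$
and repeat. It has level $\alpha$ for the same reason as Algorithm 1.

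**Theorem 4.** *For this problem and every fixed $\alpha\in(0,1)$, as $\delta\downarrow0$,*
$$n^*(\alpha)=\frac{2\log(1/\alpha)}{\delta^2}+\big(4\log2-2+o(1)\big)\log\frac1\delta .$$
*The expected sample size of the test (6) has the same expansion.*

Almost all of the $1.17/\delta$ wasted observations can thus be saved without assuming Gaussianity. Knowing that the null is exactly Gaussian is asymptotically worth only about $0.39\log n_0$ further observations.

### 4.3 Means of nonnegative observations

Let $\mathcal P$ contain all distributions on $[0,\infty)$ with mean at most one. Let $Q$ be the law of $(1+\delta)Y$, where $Y\ge0$ is a fixed nonconstant variable with mean one. Then $n_0\asymp\delta^{-2}$ in the cases below.

**Proposition 5.** *Fix $\alpha\le1/2$ and let $\delta\downarrow0$. With constants depending on the law of $Y$, the difference $n^*(\alpha)-n_0$ is*

1. *$O(1)$, if $Y$ is bounded;*
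2. *$\Theta(\log^2(1/\delta))$, if $\mathbb P(Y>y)\asymp e^{-y}$ for $y\ge1$;*
3. *$\Theta(\delta^{-2/(p-1)})$, if $\mathbb P(Y>y)\asymp y^{-p}$ for $y\ge1$, where $p>4$.*

The contrast with Proposition 3 shows that the excess depends on the whole null class, and not only on its member closest to $Q$.

## 5 Discussion

### 5.1 Conditional and i.i.d. nulls

Our tests remain valid for the smaller null of i.i.d. data from some $P\in\mathcal P$. The lower bounds use that the null may adapt to the past. They cover every predictable product of e-variables for $\mathcal P$, but not tests that exploit the i.i.d. structure of a composite null.

### 5.2 Other limitations

The constants in Theorems 1 and 2 have not been optimized and are far apart. Our tests randomize and control the expected sample size; unlike those of [9], they need not stop earlier than the conservative test on every path. We do not treat stops for futility or optimality under an unknown alternative.

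## 6 Summary

For power-one tests of a conditional null against a known i.i.d. alternative, the capping loss governs how closely Wald's bound can be approached. The resulting formula is sharp up to absolute constants. Whenever $\Omega$ is small, it is achieved by boosting combined with a fair coin. For the sub-Gaussian null we also obtained the exact second term of the optimal sample size for weak signals.

# Supplementary material

## S.1 Auxiliary results

The function $\psi$ increases on $[0,\infty)$ and satisfies $\psi(x)\ge\psi(|x|)\ge0$. For $x\ge0$ and $s\ge1$,
$$s\psi(x)\le\psi(sx)\le s^2\psi(x),\qquad x-1\le\psi(x)\le x^2/2.$$
Taking $L=1$ in (1) gives $\mathbb Ee^{-Z}\le1$. Hence $\mathbb E|Z|<\infty$ and $\mathbb E\psi(Z)\le K$.

We use Lorden's inequality [15]: if a random walk has i.i.d. increments distributed as $\Delta$, with $0<\mathbb E\Delta<\infty$, then its expected overshoot over any nonnegative level is at most $\mathbb E(\Delta^+)^2/\mathbb E\Delta$.

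A universally measurable e-variable dominates a Borel one that equals it $Q$-a.s. Therefore (1) and (2) also apply to universally measurable e-variables.

**Lemma S.1.** *The maximum in (2) is attained, and $\ell(x)\ge\mathbb E\psi((Z-x)^+)$.*

*Proof.* A maximizing sequence is bounded in $L^2(Q)$. By Mazur's lemma, some sequence of convex combinations of its tails converges $Q$-a.s. The pointwise limit inferior of these combinations is at most $e^x$ and is an e-variable by Fatou's lemma. It is a maximizer by concavity of the logarithm and the reverse Fatou lemma. Finally, (1) gives
$$\ell(x)=\mathbb E[Z-\log L^{(x)}]\ge\mathbb E\psi(Z-\log L^{(x)})\ge\mathbb E\psi((Z-x)^+).\qquad\square$$

Let $T_b=\inf\{t\ge0:S_t>b\}$, $H=S_{T_0}$ and $\mu=\mathbb EH=K\,\mathbb ET_0$. Let $W$ have the law of $-\inf_tS_t$ and be independent of $Z$, so that $h(x)=\mathbb P(W\le x)$. For a nonincreasing $g:[0,\infty)\to[0,\infty)$ put
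$$A_g(b)=\mathbb E\sum_{t<T_b}g(b-S_t),\qquad A_g^*=\sup_bA_g(b),\qquad I_g=\frac1K\int_0^\infty h(x)g(x)\,dx .$$
The next lemma rests on the classical duality for random walks [8, Chapter XII].

**Lemma S.2.**

*(a) The function $h$ is subadditive, and $h(x)\ge1-e^{-x}\ge\min(x,1)/2$.*

*(b) For measurable $f\ge0$ with $f(0)=0$, we have $\mathbb Ef(H)/\mu=\mathbb Ef((Z-W)^+)/K$.*

*(c) Suppose $g$ is constant on $[0,k]$, $I_g<\infty$, and $w>0$ satisfies $\mathbb E(H-w)^+\le\mu/2$. Then*
$$\liminf_{N\to\infty}\frac1N\int_0^NA_g(b)\,db\ge I_g,\qquad A_g^*\le\Big(4+\frac{8w}k\Big)I_g.\tag{S.1}$$
*If also $\rho:=\mathbb EH^2/\mu<\infty$, then for all $b\ge0$,*
$$A_g(b)\ge\Big(1-\frac{2\rho}k\Big)I_g-\frac1K\int_b^\infty g(x)\,dx.\tag{S.2}$$

*Proof.* (a) Apply Ville's inequality to $e^{-S_t}$ for the lower bound. The strong Markov property at the first passage below $-x$ gives $\mathbb P(x<W\le x+x')\le h(x')$, which is subadditivity.

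(b) Reversing the first $t$ increments shows, for Borel sets $B$, that
$$\mathbb P(T_0>t,\,-S_t\in B)=\mathbb P\big(S_t=\min_{j\le t}S_j,\,-S_t\in B\big).$$
Multiply by $\mathbb P(S_j>0\text{ for all }j\ge1)$ and sum over $t$. The right side becomes $\mathbb P(W\in B)$, decomposed by the last time at which the minimum is attained. The choice $B=\mathbb R$ identifies the multiplier as $1/\mathbb ET_0=K/\mu$. Thus
$$\mathbb E\sum_{t<T_0}\mathbf 1\{-S_t\in B\}=\frac\mu K\,\mathbb P(W\in B).\tag{S.3}$$
Since $f(H)=\sum_{t<T_0}f(S_{t+1}^+)$, the claim follows.

(c) Let $\nu$ be the renewal measure of $H$, including its atom at zero. Cutting the walk at its ascending ladder epochs and using (S.3) gives
$$A_g(b)=\int_{[0,b]}z(b-u)\,\nu(du),\qquad z(x)=\frac\mu K\,\mathbb Eg(x+W).$$
The function $z$ is nonincreasing with integral $\mu I_g$. By subadditivity, $h(x)\le(2/x)\int_0^xh$. The nonempty superlevel sets of $g$ are intervals starting at $0$ of length at least $k$. Integrating over these sets yields
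$$z(0)\le2\mu I_g/k.\tag{S.4}$$

Wald's identity gives $\nu([0,x])\ge x/\mu$. Hence $\int_0^NA_g\ge\mu^{-1}\int_0^N(N-x)z(x)\,dx$, which proves the first part of (S.1).

Wald's identity for the heights truncated at $w$ gives $\nu([0,w])\le2w/\mathbb E\min(H,w)\le4w/\mu$. By the renewal property, the same bound holds for every interval of length $w$. Therefore
$$A_g(b)\le\frac{4w}\mu\sum_{j\ge0}z(jw)\le\frac{4w}\mu z(0)+4I_g,$$
and (S.4) proves the second part.

Lorden's inequality gives $\nu([0,x])\le(x+\rho)/\mu$, so $\nu((b-x,b])\ge(x-\rho)^+/\mu$ for $0\le x\le b$. Integrating over the superlevel sets of $z$, we obtain
$$\mu A_g(b)\ge\int_0^\infty z(x)\mathbf 1\{\rho<x<b\}\,dx\ge\mu I_g-\rho z(0)-\int_b^\infty z(x)\,dx .$$
Now (S.2) follows from (S.4) and $z\le\mu g/K$. $\square$

Write $I(k)$ for $I_g$ with $g(x)=\ell(\max(x,k))$. Note that $\Omega>0$, because $\ell(x)\ge K-x$.

**Lemma S.3.** *For every $k>0$, $\Omega\le2\psi(k)+I(k)$. Furthermore,*
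$$2\Omega\le\mathbb E(Z^+)^2/K\le16\,\Omega+6.\tag{S.5}$$
*If $\Omega<\infty$ and $\psi(k_1)=200\,\Omega$, then $I(k_1)\le5\Omega$ and $\mathbb E(H-2k_1)^+\le\mu/2$.*

*Proof.* Put $m(x)=\min(x,1)$. The integrand of (4) is at most $m(x)\le2(1-e^{-x})$, which gives the first claim. The left inequality in (S.5) follows from $\ell(x)\le\mathbb E(Z-x)^+$. For the right one, Lemmas S.1 and S.2(a) give
$$\Omega\ge\frac1{2K}\int_1^\infty\mathbb E(Z-x-1)^+dx=\frac{\mathbb E((Z-2)^+)^2}{4K}.$$
It remains to use $(z^+)^2\le4((z-2)^+)^2+6\psi(z)$, which is checked separately for $z\le4$ and $z\ge4$.

Now let $\vartheta=h\ell/(Km)$, so that $\Omega=\int m\min(1,\vartheta)$. For $x\le x'$ we have $\vartheta(x')\le2\vartheta(x)$. This follows from subadditivity of $h$ if $x'\le1$, and from $m/2\le h\le1$ otherwise.

Put $\Psi=\int_0^{k_1}m\ge\psi(k_1)$. For $x'\ge k_1$ we get $\Omega\ge\Psi\min(1,\vartheta(x')/2)$, and hence $\vartheta(x')\le2\Omega/\Psi<1$. So the range $x\ge k_1$ contributes at most $\Omega$ to $I(k_1)$. The remaining range contributes at most $k_1m(k_1)\vartheta(k_1)\le2\Psi\vartheta(k_1)\le4\Omega$.

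Finally, Lemmas S.1 and S.2(b) give
$$I(k_1)\ge\frac1K\,\mathbb E\int_0^\infty\ell(x+W+k_1)\,dx\ge\frac{\psi(k_1)}K\,\mathbb E(Z-W-2k_1)^+=\psi(k_1)\frac{\mathbb E(H-2k_1)^+}\mu .$$
Together with $I(k_1)\le5\Omega$, this proves the last claim. $\square$

The next lemma is the core of the lower bounds. It uses that any wealth process divided by the log-optimal one is a supermartingale under $H_1$, an idea that goes back to Breiman [4].

**Lemma S.4.** *We have $D(\alpha)\ge0$. If $k>0$, $g(x)\le\ell(x+2k)$ for all $x\geq 0$, and $A_g^*<\infty$, then*
$$D(\alpha)\ge\frac{\psi(k)\,A_g(a-k)}{\psi(k)+A_g^*}.\tag{S.6}$$

*Proof.* Fix a level-$\alpha$ test with $\mathbb E\tau<\infty$ and put $d=K\mathbb E\tau-a$. Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$ and $U_0,\dots,U_t$.

*Step 1: the test defines a capped supermartingale.* For a horizon $N$, start from $\pi_N=q_N$ and define backwards
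$$\bar\pi_t(x_{1:t})=\sup_{P\in\mathcal P}\int\pi_{t+1}(x_{1:t},x)\,P(dx),\qquad\pi_t=q_t+(1-q_t)\bar\pi_t.$$
Integration against Borel kernels and partial maximization preserve upper semianalyticity, and such suprema admit universally measurable $\varepsilon$-maximizers [3, Propositions 7.47, 7.48 and 7.50]. The $\varepsilon$-maximizers define a law in $H_0$ under which the test rejects with probability at least $\pi_0-N\varepsilon$. Thus $\pi_0\le\alpha$. All these functions increase with $N$. Their limits, for which we keep the notation, satisfy the same recursion and $\pi_0\le\alpha$.

A set that is null for all $P\in\mathcal P$ is $Q$-null, since otherwise $K=\infty$. So once $\bar\pi_t=0$ at a time $t<\tau$, the test a.s. never rejects. Under $H_1$ this has probability zero.

Set $y_t=-\log\bar\pi_t(X_{1:t})$ for $t<\tau$, and $y_\tau=0$. Then $\mathbb Ee^{-y_0}=\pi_0\le\alpha$. For $t<\tau$, the function $L_{t+1}=\pi_{t+1}(X_{1:t},\cdot)/\bar\pi_t(X_{1:t})$ is an e-variable bounded by $e^{y_t}$, and
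$$\mathbb E[e^{-y_{t+1}}\mid\mathcal F_t,X_{t+1}]=e^{-y_t}L_{t+1}(X_{t+1}).\tag{S.7}$$

*Step 2: the test tracks the walk.* Let $\xi_t=y_t-(a-S_t)$ for $t\le\tau$. By (1) and (S.7), $e^{-\xi_{t\wedge\tau}}$ is a supermartingale with initial mean at most one. By Wald's identity, $\xi_\tau=S_\tau-a$ is integrable with mean $d$.

Let $\sigma'\le\tau$ be a stopping time. Optional stopping and Jensen's inequality give $\xi_{\sigma'}\le\mathbb E[\xi_\tau\mid\mathcal F_{\sigma'}]$ and $\mathbb Ee^{-\xi_{\sigma'}}\le1$. Hence $\xi_{\sigma'}$ is integrable and
$$0\le\mathbb E\psi(\xi_{\sigma'})\le\mathbb E\xi_{\sigma'}\le d.\tag{S.8}$$
In particular $d\ge0$. Let $\sigma$ be the first $t\le\tau$ with $|\xi_t|\ge k$, and $\sigma=\infty$ if there is none. Taking $\sigma'=\sigma\wedge\tau$ gives $\mathbb P(\sigma<\infty)\le d/\psi(k)$.

*Step 3: the test pays the capping loss.* By (S.7), Jensen's inequality and (2), we have $\mathbb E[\xi_{t+1}-\xi_t\mid\mathcal F_t]\ge\ell(y_t)$ on $\{t<\tau\}$. Applying (S.8) at $0$ and at $\tau\wedge n$, and letting $n\to\infty$, yields
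$$d\ge\mathbb E\sum_{t<\tau}\ell(y_t).$$
Put $b=a-k$ and let $t<T_b\wedge\sigma$. Then $t<\tau$, because otherwise $\xi_\tau=S_\tau-a\le-k$ and $\sigma\le t$. Also $y_t\le b-S_t+2k$, so $\ell(y_t)\ge g(b-S_t)$. The strong Markov property at $\sigma$ now gives
$$d\ge\mathbb E\sum_{t<T_b\wedge\sigma}g(b-S_t)\ge A_g(b)-\mathbb P(\sigma<\infty)A_g^*\ge A_g(b)-\frac{d\,A_g^*}{\psi(k)}.$$
Solve for $d$ and take the infimum over tests. $\square$

## S.2 Proofs

### Proof of Theorem 1

The finiteness criterion follows from (S.5).

*Lower bound.* Suppose first that $\Omega<\infty$. Choose $k$ and $g$ by
$$\psi(3k)=\Omega/4,\qquad g(x)=\ell(3\max(x,k))\le\ell(x+2k).\tag{S.9}$$
Lemma S.3 gives $I(3k)\ge\Omega/2$, and $h(x/3)\ge h(x)/3$ gives $I_g\ge I(3k)/9$. Also $I_g<\infty$, since $g\le\ell$ and $\ell$ is integrable by (S.5). Moreover $\psi(k)\ge\Omega/36$, so $k_1\le7200k$. Applying (S.1) with $w=2k_1$, we have, for an absolute constant $C_1$,
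$$\psi(k)\ge\Omega/36,\qquad I_g\ge\Omega/18,\qquad A_g^*\le C_1I_g.\tag{S.10}$$
Average (S.6) over $a$ and use (S.1). The limit inferior in the theorem is at least
$$\frac{\psi(k)I_g}{\psi(k)+C_1I_g}\ge\frac{\Omega}{18+36C_1}.$$

If $\Omega=\infty$, take any $k$ with $\mathbb E(H-k)^+\le\mu/2$, and let $g(x)=\ell(3\max(x,k))\mathbf 1\{x\le n\}$ with $n\geq k$. Then $A_g^*\le12I_g$, and $I_g\to\infty$ as $n\to\infty$ because $I(3k)=\infty$. So the limit inferior is at least $\psi(k)/12$. Now let $k\to\infty$.

*Upper bound.* We may assume $\Omega<\infty$. If $k_1>1$, then $\Omega>\psi(1)/200$. By Wald's identity, Lorden's inequality and (S.5), the conservative test satisfies $K\mathbb E\tau-a\le16\Omega+6\le C\Omega$.

Now let $k=k_1\le1$ and run Algorithm 1. A bet at distance $y$ decreases the distance in expectation by $K$ minus the *loss* $\ell(k\lfloor y/k\rfloor)$, and this loss is at most $\ell(y-k)$.

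We divide the bets into phases. A phase starts at a time $s$ with $y_s>4k$. During the phase, let $\xi_t=y_t-y_s+S_t-S_s$, where for $t>s$ the distance $y_t$ is taken before any coin toss at time $t$. The phase ends when $y_t\le4k$ or $|\xi_t|\ge k$. Step 1 of the algorithm is then executed, and a new phase starts unless the test has rejected.

Put $b=y_s-3k$ and $x_t=b-(S_t-S_s)=y_t-\xi_t-3k$. Before the phase ends, we have $x_t>0$ and $y_t-k>x_t+k$. So the phase ends no later than the first passage of the restarted walk above $b$, and the loss at time $t$ is at most $\ell(\max(x_t,k))$. By (S.1) with $w=2k$ and Lemma S.3, the conditional expected loss of the phase is at most $20I(k)\le100\,\Omega$.

Within a phase, $e^{-\xi_t}$ is a supermartingale by (1), and the drift of $\xi_t$ equals the loss. At any bounded stopping time within the phase, conditionally on its start, we therefore have $\mathbb E\psi(\xi)\le\mathbb E\xi\le100\,\Omega$. Hence the phase ends with $|\xi_t|\ge k$ with probability at most $100\,\Omega/\psi(k)=1/2$.

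Otherwise it ends with $y_t\le4k$, and the coin rejects with probability at least $1/(e^{4k}+1)$. The expected number of phases is thus at most $2(e^{4k}+1)$. Adding the losses of all phases and the cost (3) of the coins gives, for every $n$,
$$0\le\mathbb Ey_{\tau\wedge n}\le a-K\,\mathbb E(\tau\wedge n)+200(e^{4k}+1)\Omega+(e^{8k}-1-8k).$$
Since $k\le1$, the last term is at most an absolute multiple of $\psi(k)=200\,\Omega$. Letting $n\to\infty$ yields $K\mathbb E\tau-a\le C\Omega$. $\square$

### Proof of Theorem 2

We first show that
$$h(x)\le6\max(x,r).\tag{S.11}$$
It suffices to treat $x\ge r$. Let $f$ be the convex $C^1$ function with $f''=\mathbf 1_{[-x,2x]}$ that vanishes on $[2x,\infty)$, so that $-3x\le f'\le0$. Conditioning on the first step of the walk shows that $(W-Z)^+$ has the law of $W$. Also $\mathbb E(Z-W)^+=K$ by Lemma S.2(b). Hence
$$\mathbb Ef(W-Z)-\mathbb Ef(W)\le3xK.$$
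On the other hand,
$$f(W-Z)-f(W)\ge-f'(W)Z+\tfrac12Z^2\mathbf 1\{W\le x,\ |Z|\le x\}.$$
By independence and (5), the right side has mean at least $h(x)K/2$. This proves (S.11).

Together with Lemma S.2(a), we obtain $J/2\le\Omega\le6J+r^2/2$. The upper bound now follows from Theorem 1.

For the lower bound, note that $(z^+)^2\le3\psi(z)+(z^+)^4$. With (5) and the Cauchy–Schwarz inequality, this gives
$$\mathbb E(Z^+)^2\le4K,\qquad\mathbb E(Z^+)^3\le2rK.\tag{S.12}$$
By Lemma S.2(b) and (S.11),
$$\rho=\frac2K\,\mathbb E\int_0^{Z^+}(Z-x)h(x)\,dx\le\frac{2\mathbb E(Z^+)^3+6r\,\mathbb E(Z^+)^2}K\le28r.$$

Take $k$ and $g$ from (S.9). By (S.5) and (S.12), $\Omega\le2$. Thus $\psi(3k)\le1/2$, so $k\le0.4$ and $a-k\ge1/4$. Since $g(x)\le\mathbb E(Z-x)^+\le r^2K/x^3$, inequality (S.2) gives
$$A_g(a-k)\ge(1-56r/k)I_g-8r^2.$$
We have $k^2\ge\Omega/18$ and $I_g\ge\Omega/18$. Hence there is an absolute $C_2$ such that $\Omega\ge C_2r^2$ implies $A_g(a-k)\ge I_g/4$. In that case (S.6) and (S.10) bound $D(\alpha)$ below by an absolute multiple of $\Omega\ge J/2$. If instead $\Omega<C_2r^2$, then $J<2C_2r^2$, and the claim follows from $D(\alpha)\ge0$. $\square$

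### Proof of Proposition 3

Here $L^*=dQ/dP_0$. For $u\ge2r$, let
$$\eta=\mathbb E_{P_0}(L^*-e^u)^+=\mathbb E[1-e^{-(Z-u)^+}].$$
Condition (5) implies $K\le r^2$. So by (S.12), $\eta\le\mathbb E(Z^+)^2/(4u)\le r/2$. The e-variable $\min(L^*,e^u)/(1-\eta)$ is therefore bounded by $e^{2u}$, and
$$\ell(2u)\le\mathbb E(Z-u)^++\log(1-\eta)\le\mathbb E\psi((Z-u)^+)\le\tfrac12\mathbb E((Z-u)^+)^2.$$
Using $\ell\le K$ on $[0,4r]$ and this bound beyond, we get $J\le8r^2+\mathbb E(Z^+)^4/(6K)\le9r^2$. $\square$

### Proof of Theorem 4

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $k=\delta v$ and $\tilde X=X-\delta$. Define $\chi(0)=1$ and
$$\chi(\lambda)=\min\Big\{1,\Big(\frac{(1-\lambda)^+}{\lambda}\Big)^2\Big\},\qquad c_*=\int_0^\infty\lambda\chi(\lambda)\,d\lambda=\log2-\frac12 .$$
Since $k^2/K=4\log(1/\delta)$, we must prove $D(\alpha)=(c_*+o(1))k^2$.

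Let $\zeta$ equal $1$ on $[0,4]$, vanish on $[5,\infty)$, and be linear in between. Fix $\varepsilon\in(0,1/10)$. All error terms below refer to $\delta\to0$ and are uniform in the current state. We use $\varphi(v-\delta)=O(\delta)$, $\varphi(2v-\delta)=O(\delta^4)$ and
$$\mathbb E(\tilde X-s)^+\le\varphi(s)/s^2,\qquad\mathbb E((\tilde X-s)^+)^2\le2\varphi(s)/s^3\qquad(s>0).\tag{S.13}$$

*Upper bound.* Define $f:\mathbb R\to\mathbb R$ by $f(0)=0$, $f'(5)=0$ and $f''(x)=-(\chi+\varepsilon\zeta)(x^+)$. It is concave and nondecreasing, $f''$ is Lipschitz, and $\sup f\le c_*+13\varepsilon$. We follow the potential
$$V(y)=y+k^2f(y/k)$$
along the test (6).

On $[0,k/2]$ we have $V''+V'=-\varepsilon+O(k)<0$. So $V$ is concave there as a function of $e^{-y}$, and the fair coin does not increase its mean.

Consider a bet at distance $y\ge k/2$, and put $\lambda=\min(1,y/k)$. The uncapped log-factor $\Delta$ is normal with mean $K-K(1-\lambda)^2$ and variance $2K\lambda^2$. The new distance is $(y-\Delta)^+$. The part removed by the cap satisfies
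$$\omega:=(\Delta-y)^+\le\delta\big(\tilde X+\delta-\max(v,y/\delta)\big)^+.$$
For small $\delta$ we have $V((y-\Delta)^+)\le V(y-\Delta)+2\omega+\omega^2$. By (S.13), $\mathbb E[2\omega+\omega^2]$ is always $o(K)$, and it is $O(\delta^5)$ if $y\ge2k$.

If $y\ge2k$, Jensen's inequality gives $\mathbb EV(y-\Delta)\le V(y-K)\le V(y)-K$. If $k/2\le y\le2k$, then $\lambda^2\chi(y/k)=(1-\lambda)^2$, and Taylor's formula gives
$$\begin{aligned}\mathbb EV(y-\Delta)-V(y)&\le-K+K(1-\lambda)^2-K\lambda^2\big(\chi(y/k)+\varepsilon\big)+O(\delta^3/k)\\&\le-K-\varepsilon K/4+o(K).\end{aligned}$$
So for small $\delta$, each observation decreases the mean of $V$ by at least $K-O(\delta^5)$. Since $V\ge0$ on $[0,\infty)$, we get $(K-O(\delta^5))\mathbb E\tau\le V(a)$. Hence
$$K\mathbb E\tau\le a+(c_*+13\varepsilon)k^2+O(\delta^3).\tag{S.14}$$

*Lower bound.* We construct an unfavorable law in $H_0$.

*Step 1: truncated Gaussians.* For $\theta\in(0,\delta]$, let $v_\theta$ solve $\varphi(v_\theta)/\Phi(v_\theta)=\theta$. Let $P_\theta$ be $\mathcal N(\theta,1)$ conditioned on $X\le\theta+v_\theta$. By log-concavity of $\Phi$,
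$$\mathbb E_{P_\theta}e^{sX}=e^{s\theta+s^2/2}\,\frac{\Phi(v_\theta-s)}{\Phi(v_\theta)}\le e^{s^2/2}\qquad(s\in\mathbb R),$$
so $P_\theta\in\mathcal P$. Put $P_0=\mathcal N(0,1)$ and $v_0=\infty$. For $\gamma\in[0,1]$,
$$R_\gamma:=\frac{dP_{\gamma\delta}}{dQ}(X)=\frac{\exp\{-(1-\gamma)\delta\tilde X-(1-\gamma)^2K\}}{\Phi(v_{\gamma\delta})}\,\mathbf 1\{\tilde X\le v_{\gamma\delta}-(1-\gamma)\delta\}.$$
For fixed $\gamma>0$ we have $v_{\gamma\delta}\sim v$, and Mills' ratio gives $(v/\delta)(1-\Phi(v_{\gamma\delta}-\delta))\to\gamma$. The left side is monotone in $\gamma$ and vanishes at $\gamma=0$, so the convergence is uniform on $[0,1]$. In particular $\Phi(v_{\gamma\delta})=1-o(\delta)$. Thus, uniformly in $\gamma$,
$$\begin{gathered}\mathbb P(R_\gamma=0)\le(\gamma+o(1))\,\delta/v,\\ \mathbb E[(R_\gamma-1)^2;R_\gamma>0]\le\big((1-\gamma)^2+o(1)\big)\delta^2,\qquad\mathbb E[(R_\gamma-1)^4;R_\gamma>0]=O(\delta^4).\end{gathered}\tag{S.15}$$

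*Step 2: a potential.* For $\lambda\ge0$ let
$$F(\lambda)=\lambda+\int_\lambda^\infty(\chi-\varepsilon\zeta)(x)\,dx .$$
Then $F(0)>0$, $F'=1-\chi+\varepsilon\zeta\ge\varepsilon$, and $F(\lambda)=\lambda$ for $\lambda\ge5$. Let $\Gamma$ be the inverse of $F$, extended by zero to the left of $F(0)$. Define
$$B(w)=\int_0^w\exp\{-k\,\Gamma(k^{-1}\log u)\}\,du.$$
This function is concave, with $0\le B(w)\le w$ and $|B''(w)|\le1/F'(\Gamma(k^{-1}\log w))$ almost everywhere. Moreover,
$$\int_0^5(u-\Gamma(u))\,du=\int_0^5(F(\lambda)-\lambda)\,d\lambda\ge c_*-13\varepsilon.$$
Using $e^x\ge1+x$, we obtain for $5k\le a$ that
$$B(e^a)=1+\int_0^ae^{x-k\Gamma(x/k)}dx\ge1+a+(c_*-13\varepsilon)k^2.\tag{S.16}$$

*Step 3: the one-step inequality.* We claim that there is a Borel choice $\gamma(w)$ such that
$$B(w)-\mathbb EB(wR_{\gamma(w)})\le K+O(\delta^5)\qquad\text{for all }w\geq0.\tag{S.17}$$
This is trivial for $w=0$.

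Suppose $\log w\le3k$, and put $\lambda=\Gamma(k^{-1}\log w)\in[0,4]$. Since $\mathbb ER_\gamma=1$, the left side of (S.17) is the mean of
$$B(w)+wB'(w)(R_\gamma-1)-B(wR_\gamma).$$
On $\{R_\gamma=0\}$ this is at most $w(1-e^{-k\lambda})\le e^{3k}k\lambda$. On $\{R_\gamma>0\}$ it is at most $\frac12e^{6k}(R_\gamma-1)^2$ times the supremum of $|B''|$ between $w$ and $wR_\gamma$.

That supremum never exceeds $1/\varepsilon$. If $|\tilde X|\le\sqrt v$, then $\log R_\gamma=o(k)$, and the supremum is at most $1/F'(\lambda)+o(1)$ by uniform continuity. The event $\{|\tilde X|>\sqrt v,\ R_\gamma>0\}$ contributes $o(\delta^2)$, by (S.15) and the Cauchy–Schwarz inequality. Altogether,
$$B(w)-\mathbb EB(wR_\gamma)\le K\Big[2\gamma\lambda+\frac{(1-\gamma)^2}{1-\chi(\lambda)+\varepsilon}\Big]+o(K).$$
The bracket can be made smaller than one for every $\lambda\in[0,4]$:

- For $\lambda\le1/2$, the choice $\gamma=1-\varepsilon/2$ gives at most $1-\varepsilon/4$.
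- For $1/2<\lambda\le1$, the choice $\gamma=(1-\lambda)/\lambda$ gives $2(1-\lambda)+(2\lambda-1)\frac{1-\chi(\lambda)}{1-\chi(\lambda)+\varepsilon}<1$.
- For $\lambda>1$, the choice $\gamma=0$ gives $1/(1+\varepsilon)$.

The minimizer over $\gamma\in[0,1]$ is unique, and both it and the minimum are continuous in $\lambda$. By compactness the minimum is bounded away from one. So (S.17) holds for small $\delta$.

Suppose next that $x=\log w>3k$. Take $\gamma=0$, so that $R_0=e^{-Z}$. The function $\beta(s)=B(e^s)$ has derivative $e^{s-k\Gamma(s/k)}$, which lies in $[0,2]$ for small $\delta$. For $s\ge k$ we have $\Gamma(s/k)\ge1$, and the exponent equals $-\varepsilon k\int_{\Gamma(s/k)}^\infty\zeta$. Thus $\beta$ is convex on $[k,\infty)$ with slope at most one. Consequently,
$$\beta(x-Z)\ge\beta(x)-\beta'(x)Z-2(Z-2k)^+.$$
Taking expectations and using (S.13) proves (S.17).

*Step 4: conclusion.* Let $w_0=1/\alpha$ and $w_{t+1}=w_tR_{\gamma(w_t)}$, with the ratio evaluated at $X_{t+1}$. Let $\mathbb P_0$ draw $X_{t+1}$ from $P_{\gamma(w_t)\delta}$. This law belongs to $H_0$, and $\alpha w_t$ is its density process with respect to $\mathbb P$.

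Any level-$\alpha$ test with $\mathbb E\tau<\infty$ therefore satisfies $\mathbb EB(w_\tau)\le\mathbb Ew_\tau\le1$. For small $\delta$ we have $B(w)\le2+\log^+w$, and $\sup_t\log^+w_t$ is integrable by Ville's inequality. Summing (S.17) up to $\tau\wedge n$ and using dominated convergence gives
$$B(e^a)\le1+(K+O(\delta^5))\,\mathbb E\tau .$$
With (S.16), this yields $K\mathbb E\tau\ge a+(c_*-13\varepsilon)k^2-O(\delta^3)$, uniformly over tests. Combine this with (S.14), and let first $\delta\to0$ and then $\varepsilon\to0$. $\square$

### Proof of Proposition 5

Let $s^2=\operatorname{Var}Y$. For $\lambda\in[0,1/2]$,
$$\mathbb E\frac{X-1}{1+\lambda(X-1)}=\delta-\lambda\,\mathbb E\frac{(X-1)^2}{1+\lambda(X-1)}.$$
For small $\delta$, dominated convergence shows that this has a root $\lambda\sim\delta/s^2$. Put $L^*=1+\lambda(X-1)$. Then $dQ/L^*$ is a probability measure with mean one, so $L^*$ satisfies (1).

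We have $|Z|\le2\lambda|X-1|$, $Z\ge-\log2$ and $Z/\lambda\to Y-1$. Since $\mathbb EY^4<\infty$, dominated convergence gives $K=\mathbb E\psi(Z)\sim\lambda^2s^2/2$. It also shows that (5) holds with $r$ a sufficiently large constant multiple of $\delta$. By Theorem 2, it remains to evaluate $J$.

Since $Z\le\lambda X$, we have $\ell(x)\le\lambda\,\mathbb E(X-x/\lambda)^+$. Hence, for every $u>0$,
$$J\le\frac{\lambda^2u^2}2+\frac{\lambda^3}K\int_u^\infty y\,\mathbb E(X-y)^+dy.\tag{S.18}$$
In case 1, take $u=\operatorname{ess\,sup}X$ to get $J=O(K)$.

In cases 2 and 3, choose $u\to\infty$ such that $\eta=\mathbb P(X>u)$ satisfies $2\delta\le u\eta=O(\delta)$. Then $u\asymp\log(1/\delta)$ and $u\asymp\delta^{-1/(p-1)}$, respectively. The integral in (S.18) is $O(u^3\eta)$, so $J=O(Ku^2)$.

Conversely, $\mathbb E[X-1;X\le u]\le\delta-(u-1)\eta\le0$, so $Q(\cdot\mid X\le u)$ belongs to $\mathcal P$. For an e-variable $L\le e^x$, Jensen's inequality on $\{X\le u\}$ gives $\mathbb E\log L\le\eta x$. Thus $\ell(x)\ge K/2$ for $x\le K/(2\eta)$. Since $K/(2\eta)\asymp\delta u\to0$, we obtain
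$$J\ge\frac{K^2}{16\eta^2}\asymp Ku^2.$$
Hence $J\asymp Ku^2$. This dominates $r^2=O(K)$, so Theorem 2 gives $D(\alpha)/K\asymp u^2$. $\square$
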